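# The Price of Aggregation: A $d^{s/3}$ Law for Private Federated Representation Learning with Arbitrary Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private federated representation learning, a shared representation is learned from noisy sums of client messages, and each client keeps its own head. We study how many clients this takes for a rank-one representation of $d$-dimensional Gaussian features, with arbitrary, possibly nonlinear, personalized heads. The answer is governed by the generative exponent $s$ of a client's dataset. At a constant privacy budget, one round needs
$$\tilde\Theta\big(d^{\lceil 2(s+2)/3\rceil/2}\big)$$
clients, and polylogarithmically many rounds save at most a factor $\tilde O(\sqrt d)$. The cost is therefore $d^{s/3+O(1)}$, whereas a trusted curator needs $O(d)$ clients for every $s$. We also determine the exact exponent for every number of rounds when $s=2$, which includes linear heads, and when $s=3$. Our protocols only clip, sum and add Gaussian noise. Our lower bounds hold for protocols that are information-theoretically private against a colluding majority, with any noise distribution, unlimited communication, shuffling, private channels and data reuse.

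## 1 Introduction

Clients in federated learning (FL) often agree on which features matter and disagree on how to use them. Shen et al. (2023) built a differentially private (DP) method, CENTAUR, on this observation. Heads stay on the devices, and the server updates the representation from a clipped and noised sum. For linear heads, they reduced the number of clients needed from order $d^{3/2}$ (Jain et al., 2021) to order $d$. They point out that they prove no lower bound.

This leaves three questions. Their initialization takes many rounds, while the earlier one takes a single round: is that interaction necessary for the $\sqrt d$ gain? Could a better protocol gain more? And what happens when the heads are nonlinear, as their general formulation allows?

**Contributions.** We address these questions for a rank-one representation and a fixed number of samples per client. The heads may follow any law, which enters the rates only through an integer $s$ (Section 3). At a constant privacy budget, and up to logarithmic factors, the number of clients needed is as follows.

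| Heads | One round | $T\le\operatorname{polylog}d$ rounds |
|---|---|---|
| $s=2$ (e.g. linear) | $d^{3/2}$ | $d^{1+1/(T+1)}$ |
| $s=3$ | $d^2$ | $d^{3/2+1/(2^{T+1}-2)}$ |
| any $s$ | $n_1=d^{\lceil 2(s+2)/3\rceil/2}$ | between $n_1/\sqrt d$ and $n_1$ |

Thus the $\sqrt d$ gain for linear heads requires $\Theta(\log d/\log\log d)$ rounds, and no law of the heads allows a larger gain. The one-round rate and the $\sqrt d$ limit are proved for every privacy budget $\epsilon\in[1/d,1]$.

The exponent $s/3$ comes from balancing sampling noise against privacy noise. The main technical contribution is a lower-bound argument that accounts for both in a fully interactive protocol. The trust threshold is sharp: with an honest majority, two rounds and $O(d/\epsilon)$ clients suffice for every $s$.

### 1.1 Related Work

Jain et al. (2021), Shen et al. (2023) and Snedeker et al. (2025) give private algorithms for shared representations with linear heads. The first and third use a one-round spectral initialization whose privacy error scales as $d^{3/2}/(n\epsilon)$. The second uses the noisy power method of Hardt and Price (2014). These works allow general rank and growing local datasets, but prove no matching lower bounds. Niu et al. (2024) and Cai et al. (2026) obtain non-private rates, including for some nonlinear links.

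The closest lower bound is that of Cheu and Ullman (2021), for one-round robust shuffle protocols and pan-private algorithms. We borrow their hybrid argument over users, and the idea of padding with uninformative users from Balcer et al. (2021). The Cheu–Ullman bound accounts for privacy noise alone and gives an exponent of about $s/4$ here. A balance between the two kinds of noise also underlies the exponent $2/3$ for uniformity testing in Balcer et al. (2021). Beimel et al. (2020) show that two shuffle rounds simulate a curator under an honest majority, and they separate one round from two. Cheu et al. (2022) give interactive shuffle protocols for convex optimization. Asi et al. (2026) study private selection through aggregation interfaces.

The generative exponent is due to Damian et al. (2024), who identify $d^{s/2}$ as the threshold for statistical-query and low-degree algorithms. Our upper bounds use their Hermite statistics and the partial traces of Hopkins et al. (2016). Joshi et al. (2025) analyze single-index models through spherical harmonics, as we do. Our lower bound also draws on the information recursions of Simchowitz et al. (2018), the link between privacy and max-information (Rogers et al., 2016), and higher-order concentration (Adamczak and Wolff, 2015).

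## 2 Notations and Background on Privacy

**Notations.** Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Write $\operatorname{clip}(x;\zeta)=x\min\{1,\zeta/\|x\|\}$. Tensors carry the Frobenius norm, and $\operatorname{Sym}$ denotes symmetrization. We write $U\approx_{\epsilon,\delta}U'$ if $\Pr(U\in E)\le e^\epsilon\Pr(U'\in E)+\delta$ for all events $E$, and likewise with $U,U'$ exchanged.

Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $m,\Psi,\nu,\gamma$ introduced below. Throughout, $d$ is sufficiently large, $T\le d^{1/5}$, $1/d\le\epsilon\le1$ and $\delta\le1/2$.

**Protocols.** The parties are $n$ clients and a server without data. They share a public seed, and each has a private random tape. A party's *view* consists of the seed, its tape, its data and everything it has received.

In each of $T$ rounds, every party $a$ computes from its view an element $M_{a\to b}$ of a countable abelian group, for every party $b$. Party $b$ receives only $\sum_aM_{a\to b}$. At the end, the server outputs a unit vector $\hat u$. This model includes secure aggregation. It includes shuffling, by summing histograms, and private channels and broadcast, by giving senders separate coordinates.

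We also admit *Gaussian protocols*. In each round, every client submits a real vector plus independent nondegenerate Gaussian noise, and all parties receive the sum. For these protocols, probabilities of messages in the proofs are read as Lebesgue densities.

**Threat Models.** Parties follow the protocol but may pool their views, and they are computationally unbounded.

**Definition 1.** A protocol is *$(\epsilon,\delta,\gamma)$-private* if the following holds for every set $H$ of $h=\lceil\gamma n\rceil$ clients. On any two inputs that differ in the dataset of one member of $H$, the joint views of the parties outside $H$ satisfy $\approx_{\epsilon,\delta}$.

**Remark 1 (Trusted summation is covered).** Consider a trusted server that releases clipped sums with Gaussian noise, as CENTAUR's does under full participation. Its transcript has the same law if each client adds a $1/n$ share of the noise variance. Any set $H$ then holds a $\gamma$ share. If Gaussian composition gives the original method $(a,a\rho)$-Rényi DP, the distributed version has $(a,a\rho/\gamma)$-Rényi DP against the complement of $H$. Our lower bounds therefore apply to this server with *any* client procedure, up to a constant factor in the privacy budget.

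## 3 Problem Formulation

The shared representation is an unknown unit vector $u\in\mathbb R^d$. A client's dataset is $Z=(X,y)$, where the $m$ rows of $X$ are independent $N(0,I_d)$ feature vectors. The client draws a personal head and uses it to label the $m$ projected features $Xu$. Averaging over the head gives a Markov kernel $\Psi$ from $\mathbb R^m$ to a standard Borel label space. We allow any known $\Psi$ that does not depend on $d$. In particular, labels may be noiseless. Define
$$P_u:\ y\sim\Psi(\cdot\mid Xu),\qquad P_0:\ y\sim\Psi(\cdot\mid G),$$
where $G\sim N(0,I_m)$ is independent of $X$.

The datasets are independent with law $\nu P_u+(1-\nu)P_0$, for a constant $\nu\in(0,1]$. Thus a fraction $1-\nu$ of the heads ignore the representation. The upper bounds hold for every $\nu$. The lower bounds assume $\nu+2\gamma<1$, and so exhibit hard instances for every $\gamma<1/2$.

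Let $\mathrm{He}_\alpha$, $\alpha\in\mathbb N^m$, be the orthonormal Hermite polynomials. For $y\sim\Psi(\cdot\mid G)$, put
$$c_\alpha(y)=\mathbb E[\mathrm{He}_\alpha(G)\mid y],\qquad \lambda_j^2=\sum_{|\alpha|=j}\mathbb E\,c_\alpha(y)^2\le(j+1)^{m-1}.$$

**Definition 2.** The *generative exponent* is $s=\min\{j\ge1:\lambda_j>0\}$. We assume it is finite.

The linear heads $y=wXu$ with a uniform sign $w$ have $s=2$. Without personalization ($w=1$) they have $s=1$. Every positive integer occurs for some head (Damian et al., 2024).

A protocol *learns the representation* if, for every $u$, its principal angle distance $\sqrt{1-\langle\hat u,u\rangle^2}$ is at most $0.2$ with probability at least $0.9$.

## 4 Private Federated Representation Learning with Arbitrary Heads

Fix $\alpha$ with $|\alpha|=s$ and $c_\alpha\ne0$. Put $\varphi=\operatorname{sign}c_\alpha$ and $\lambda=\nu\,\mathbb E|c_\alpha(y)|>0$. For unit vectors $v,v'$,
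$$\mathbb E[\mathrm{He}_\alpha(Xv)\mid Xv']=\langle v,v'\rangle^s\,\mathrm{He}_\alpha(Xv').$$
Hence $v^{\otimes s}\mapsto\mathrm{He}_\alpha(Xv)$ extends to a linear isometry from symmetric tensors into $L^2$. Write it as $A\mapsto\langle\mathsf H(X),A\rangle$. Then
$$\mathbb E[\varphi(y)\mathsf H(X)]=\lambda u^{\otimes s}.\tag{1}$$

A *query* is a linear map $\mathcal A$ of norm at most one from $\mathbb R^D$ to symmetric tensors of order $s$, with $D\le d^s$. The server chooses the queries, and the clients answer as follows.

**Algorithm 1: SERVER procedure.**

1. Fix $T$ disjoint groups of $n'=\lfloor n/T\rfloor$ clients.
2. For $t=1,\dots,T$, determine a query $\mathcal A_t$ from the seed and earlier sums. Let $Y_t$ be the sum of the CLIENT messages divided by $\lambda n'$.
3. Compute $\hat u$ from $Y_T$.

**Algorithm 2: CLIENT procedure in round $t$.**

1. Set $\zeta=(C\log(nd))^{s/2}\sqrt D$ and $\sigma=C\zeta\sqrt{\log(2/\delta)}/\epsilon$.
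2. A member of group $t$ computes $\operatorname{clip}(\varphi(y)\mathcal A_t^*\mathsf H(X);\zeta)$. Every other client computes $0$.
3. Add $N(0,\sigma^2I_D/(\gamma n))$ and submit the result.

We use three query schedules.

* **One round, any $s$.** Choose an integer $0\le i\le(s-1)/2$ and let $l=s-2i$. Query $\mathcal A(A)=\operatorname{Sym}(A\otimes(I_d/\sqrt d)^{\otimes i})$ on tensors $A$ of order $l$. Output a maximizer of $\langle Y_1,v^{\otimes l}\rangle$ over a $c$-net of the sphere.
* **$T$ rounds, $s=2$.** Let $V_0$ be a uniformly random $d\times p$ matrix with orthonormal columns, where $p=\lceil d^{1/(T+1)}\rceil$. Query $\mathcal A_t(A)=\operatorname{Sym}(AV_{t-1}^\top)$. Let $V_t$ be an orthonormal basis for the columns of $Y_t$. Output the top left singular vector of $Y_T$.
* **$T$ rounds, $s=3$.** First query $\mathcal A_1(a)=\operatorname{Sym}(a\otimes I_d/\sqrt d)$. With $v_t=Y_t/\|Y_t\|$, continue with $\mathcal A_{t+1}(a)=\operatorname{Sym}(a\otimes v_t\otimes v_t)$. Output $v_T$.

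The last two schedules run in polynomial time. The net search in the first takes exponential time.

**Remark 2 (Privacy guarantee).** Given the earlier sums, a client's data affect only one round, with sensitivity $2\zeta$. The members of any set $H$ supply noise of variance at least $\sigma^2$. The Gaussian mechanism and post-processing show that the protocol is $(\epsilon,\delta,\gamma)$-private.

## 5 The Utility-Privacy Trade-off and the Value of Interaction

Define
$$n_1=\min_{i\in\mathbb Z,\ 0\le i\le(s-1)/2}\Big(d^{1+i}+\frac{d^{(s+1-i)/2}}\epsilon\Big),\qquad
N_T=\begin{cases}d^{1+1/(T+1)},&s=2,\\ d^{3/2+1/(2^{T+1}-2)},&s=3.\end{cases}$$

**High level idea.** Each partial trace shortens the message and so reduces the privacy noise. It also weakens the signal relative to sampling noise. The two terms in $n_1$ record these effects, and for constant $\epsilon$ they balance at $i\approx s/3$.

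For the lower bound, we move the informative clients from $u$ to a nearby $u'$, one at a time. Each moved client is hidden at a random position in a set $H$ of uninformative clients. Everyone else then sees its data only through one likelihood ratio, which has three properties:

1. It is close to one, by privacy.
2. Its correlations with fixed test functions are at the level of sampling noise, because the position is random.
3. It is determined by what $H$ knew one round earlier.

The third property gives a recursion on what any set of $h$ uninformative clients knows about $u$. To bound the knowledge of one such set, we use a second, disjoint one as $H$. This is why the threshold is $\gamma=1/2$.

### 5.1 Analysis

The proofs are in Appendices A–D.

**Theorem 1 (Utility Analysis).** Let $K_0=T\log(nd/\delta)$. Algorithms 1 and 2 learn the representation in each of the following cases:

* (a) $T=1$ and $n\ge K_0^C\,n_1$;
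* (b) $s\in\{2,3\}$ and $n\ge K_0^C\,N_T/\epsilon$.

**Theorem 2 (Lower Bound).** Suppose $\nu+2\gamma<1$. There are constants $C_1,C_2$ such that the following holds with $K=\lceil C_1T\log d\rceil$ and $\delta\le e^{-K}$. Let $u\sim\mu$. Every $T$-round $(\epsilon,\delta,\gamma)$-private protocol satisfies
$$\Pr\big(|\langle\hat u,u\rangle|\ge1/2\big)\le0.1$$
in each of the following cases:

* (a) $T=1$ and $n\le K^{-C_2}n_1$;
* (b) $n\le K^{-C_2}n_1/\sqrt d$;
* (c) $s\in\{2,3\}$ and $n\le K^{-C_2}N_T$.

**Proposition 3 (Honest Majority).** For every $s$, a trusted curator learns the representation with $\epsilon$-DP from $O(d/\epsilon)$ clients. For any $\gamma>1/2$ and $\delta>0$, so does a two-round $(\epsilon,\delta,\gamma)$-private protocol.

**Overall Utility-Privacy Trade-off.** For constant $\epsilon$, the exponent of $n_1$ is $\min_i\max\{1+i,(s+1-i)/2\}$. The minimum is attained at $i=\lfloor(s-1)/3\rfloor$ and equals $\lceil2(s+2)/3\rceil/2$. Theorems 1 and 2 now give the following.

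**Corollary 4.** Let $\nu+2\gamma<1$, let $\epsilon$ be constant, and let $K\le\log(1/\delta)\le\operatorname{polylog}d$. Up to polylogarithmic factors, the number of clients needed is given by the table in Section 1. The number of rounds needed to learn from $\tilde O(n_1/\sqrt d)$ clients is $\Theta(\log d/\log\log d)$ for $s=2$ and $\Theta(\log\log d)$ for $s=3$.

For $s\ge7$, the one-round exponent is smaller than the statistical-query exponent $s/2$. A server with unlimited computation can therefore pass that threshold using noisy sums alone.

**Conclusion.** Without an honest majority, privately learning a shared representation costs $d^{s/3+O(1)}$ clients, compared with $O(d)$ under a curator. Clipping, summing and adding Gaussian noise is optimal up to logarithmic factors in one round for every $s$, and in $T$ rounds for $s=2,3$. For $s\ge4$ and $T\ge2$, we determine the exponent only to within $1/2$. We also leave open the sharp dependence on the rank and on $m$.

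## Appendix A: Utility Analysis

**Lemma A.1.** Condition on the rounds before $t$, and write $Y_t=\mathcal A_t^*(u^{\otimes s})+E$. For any finite set $\mathcal N$ of unit vectors in $\mathbb R^D$, with probability at least $1-1/(100T)$,
$$\max_{a\in\mathcal N}|\langle a,E\rangle|\le\chi\sqrt{\log(3|\mathcal N|)},\qquad \chi=K_0^C\Big(\frac1{\sqrt n}+\frac{\sqrt D}{n\epsilon}\Big).$$

*Proof.* The unclipped vectors $\phi_i=\varphi(y_i)\mathcal A_t^*\mathsf H(X_i)$ of group $t$ are independent. Their mean is given by (1), and $\mathbb E\phi_i\phi_i^\top\preceq I$. Gaussian hypercontractivity gives $(\mathbb E\|\phi_i\|^p)^{1/p}\le p^{s/2}\sqrt D$ for $p\ge2$. So no vector is clipped, except with probability $1/d$.

For independent positive semidefinite $D\times D$ matrices $S_i$, Tropp (2016) gives
$$\mathbb E\Big\|\sum S_i\Big\|\le2\Big\|\sum\mathbb ES_i\Big\|+C\log(2D)\,\mathbb E\max_i\|S_i\|.$$
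Hence $\mathbb E\|\sum\phi_i\phi_i^\top\|\le K_0^C(n+D)$. Given the data, a Rademacher sum of the $\langle a,\phi_i\rangle$ is subgaussian with variance proxy $\|\sum\phi_i\phi_i^\top\|$. Symmetrization therefore yields
$$\mathbb E\max_{a\in\mathcal N}\Big|\sum_i\langle a,\phi_i-\mathbb E\phi_i\rangle\Big|\le K_0^C\sqrt{(n+D)\log(3|\mathcal N|)}.$$
The added noise has variance $\sigma^2/\gamma$ in every direction. Divide by $\lambda n'$ and apply Markov's inequality. ∎

**Proof of Theorem 1.** (a) Choose $i$ attaining $n_1$. Then $Y_1=d^{-i/2}u^{\otimes l}+E$ and $D=d^l$. The net has $e^{Cd}$ points, so $|\langle E,v^{\otimes l}\rangle|\le C\chi\sqrt d$ on it. The assumption on $n$ makes this at most $d^{-i/2}/400$. Some net point has $\langle u,v\rangle^l\ge0.995$. Hence $\langle u,\hat u\rangle^l\ge0.99$, which suffices.

(b) Let $\beta\ge C\chi\sqrt d$. Lemma A.1, applied to a net and to a single vector, gives two bounds in every round. The operator norm of $E$ is at most $\beta$. Its inner product with one prescribed unit vector is at most $\beta/\sqrt d$. The total failure probability is at most $0.02$.

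If a vector $e$ has $\|e\|\le\beta$ and $|\langle u,e\rangle|\le\beta/\sqrt d\le b/2$, then
$$\frac{\langle u,bu+e\rangle}{\|bu+e\|}\ge\frac{b/2}{b+\beta}\ge\min\Big\{\frac14,\frac b{4\beta}\Big\}.\tag{2}$$

*Case $s=2$.* Put $g=d^{1/(T+1)}$ and $b_t=\|V_t^\top u\|$. With probability $0.99$, $b_0\ge c_0\sqrt{g/d}$ for an absolute constant $c_0\le1/4$. Since $D=dp\le2dg$, the assumption on $n$ permits $\beta=c_0/(20\sqrt g)$.

We have $Y_t=uu^\top V_{t-1}+E$. Apply (2) to $Y_ta$ with $a=V_{t-1}^\top u/b_{t-1}$. By induction, $b_t\ge c_0g^{(t+1)/2}/\sqrt d$ for $t<T$. In particular $b_{T-1}\ge20\beta$. The top left singular vector of $Y_T$ therefore has distance at most $\beta/(b_{T-1}-\beta)\le1/19$ from $u$.

*Case $s=3$.* Put $g=d^{1/(2^{T+1}-2)}$ and $b_t=g^{2^t-1}/\sqrt d$. The assumption on $n$ permits $\beta=g^{-1/2}d^{-1/4}/20$, which equals $b_{t-1}/(20\sqrt{b_t})$ for every $t$.

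The signal in $Y_1$ is $b_0u$, and the signal in $Y_{t+1}$ is $\langle u,v_t\rangle^2u$. For $t<T$ we have $b_t\le d^{-1/4}$, so (2) gives $\langle u,v_t\rangle^2\ge b_t$ by induction. Since $b_T=1$, the last signal has norm at least $20\beta$. The distance is again at most $1/19$. ∎

## Appendix B: Bounded Statistics of One Client

Let $f$ be a measurable function of one dataset with $|f|\le1$, and put $F(u)=\mathbb E_{P_u}f$. Let $\mathcal H_l$ be the spherical harmonics of degree $l$, and let $F_l$ be the projection of $F$ onto $\mathcal H_l$. Norms of functions on the sphere refer to $\mu$. Set $J=5s$ and $\tau=d^{-J}$. For $l\ge1$, define
$$j_l=\min\{j\ge\max(l,s):j\equiv l \bmod 2\},\qquad \xi_l^2=d^{-(j_l-l)/2}.$$

### B.1 The Harmonic Expansion

For $Y\in\mathcal H_l$, put
$$\psi_{j,Y}(X,y)=\sum_{|\alpha|=j}c_\alpha(y)\int Y(u)\mathrm{He}_\alpha(Xu)\,d\mu(u).$$
Let $\theta=\langle u,\tilde u\rangle$ for independent $u,\tilde u\sim\mu$. We have $\mathbb E_X[\mathrm{He}_\alpha(Xu)\mathrm{He}_{\alpha'}(X\tilde u)]=\mathbf 1_{\alpha=\alpha'}\theta^{|\alpha|}$. So the $\psi_{j,Y}$ are orthogonal in $L^2(P_0)$, with squared norms $\lambda_j^2a_{j,l}\|Y\|_2^2$. Here $a_{j,l}$ is the Funk–Hecke eigenvalue of the kernel $\theta^j$ on $\mathcal H_l$. It vanishes unless $j-l$ is even and nonnegative, in which case
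$$a_{j,l}=\frac{j!}{(j-l)!!\;d(d+2)\cdots(d+j+l-2)}\le\mathbb E|\theta|^j.$$
The density of $\theta$ is proportional to $(1-\theta^2)^{(d-3)/2}$. Hence, for fixed integers $p,M\ge0$,
$$\sum_{j>M}j^p\lambda_j^2\,\mathbb E|\theta|^j\le C_{p,M}\,\mathbb E\frac{|\theta|^M}{(1-|\theta|)^{p+m}}\le C'_{p,M}\,d^{-M/2}.\tag{3}$$

For $0<\rho\le1$, let $F^\rho(u)$ be the mean of $f$ when $y\sim\Psi(\cdot\mid\rho Xu+\sqrt{1-\rho^2}\,G)$. Then
$$\langle F^\rho,Y\rangle=\sum_j\rho^j\,\mathbb E_{P_0}[f\psi_{j,Y}].\tag{4}$$
For $\rho<1$, this is Mehler's formula. To reach $\rho=1$, realize the smoothed model by replacing $X$ with $\rho X+\sqrt{1-\rho^2}X'$ in a sample from $P_u$, where $X'$ is an independent copy. The left side converges when $f$ is continuous in $X$, and the series $\sum_j\rho^j\psi_{j,Y}$ converges in $L^2(P_0)$ by (3). Such functions $f$ determine a finite signed measure, so (4) holds for every bounded $f$.

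By (4), $\|F_l^\rho\|_2^2\le\sum_j\lambda_j^2a_{j,l}$. Together with (3), this gives, uniformly in $\rho$,
$$\|F_l^\rho\|_2^2\le C\xi_l^2d^{-l}\quad(1\le l\le4J),\qquad \sum_{l>4J}\big(l(l+d-2)\big)^J\|F_l^\rho\|_2^2\le Cd^{-J}.\tag{5}$$
For the second bound, use $l\le j$ and $l(l+d-2)\le j^2d$, and take $M=4J$ in (3). As $\rho\to1$, it follows that $F^\rho\to F$ in $L^2(\mu)$ and that each $F_l^\rho\to F_l$ uniformly.

### B.2 Derivative Bounds

For a skew-symmetric matrix $\Omega$, let $\partial_\Omega F(u)=\frac d{dx}F(e^{x\Omega}u)|_{x=0}$. Define
$$|\mathsf D^jF|(u)=\sup\big\{|\partial_{\Omega_1}\cdots\partial_{\Omega_j}F(u)|:\|\Omega_i\|_F\le\sqrt2\big\}.$$
Then $|\mathsf DF|$ is the length of the spherical gradient. The gradient of $|\mathsf D^jF|$ has length at most $|\mathsf D^{j+1}F|$ almost everywhere.

Each $\partial_\Omega$ preserves $\mathcal H_l$, and their squares, summed over the coordinate rotations, give the spherical Laplacian. Bounding the supremum by the Hilbert–Schmidt norm therefore gives the first inequality below. The second is Bernstein's inequality on great circles:
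$$\big\||\mathsf D^jF|\big\|_2^2\le\sum_l\big(l(l+d-2)\big)^j\|F_l\|_2^2,\qquad \big\||\mathsf D^jF_l|\big\|_\infty\le l^j\|F_l\|_\infty.\tag{6}$$

The next lemma is what allows noiseless labels.

**Lemma B.1.** For $\rho<1$, $1\le j\le J+1$ and $2\le q\le cd$, we have $\||\mathsf D^jF^\rho|\|_q\le C$.

*Proof.* Extend the definition of $F^\rho$ to $u$ near the sphere. Let $k_u$ be the density of $\big(X,\frac12(\rho Xu+\sqrt{1-\rho^2}G)\big)$ relative to standard Gaussian measure. Then $F^\rho(u)=\langle f_1,k_u\rangle$ for some $|f_1|\le1$. Each row has covariance $I+A_u$, where
$$A_u=\begin{pmatrix}0&\rho u/2\\ \rho u^\top/2&-b_u\end{pmatrix},\qquad b_u=1-\frac{\rho^2\|u\|^2+1-\rho^2}4.$$
Since $\|A_u\|<1$, the map $u\mapsto k_u$ is smooth in $L^2$. A Gaussian integral gives
$$\langle k_u,k_{\tilde u}\rangle=\det(I-A_uA_{\tilde u})^{-m/2}=\Delta^{-m/2},\qquad \Delta=\Big(1-\frac{\rho^2\langle u,\tilde u\rangle}4\Big)^2-b_ub_{\tilde u}.$$
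The polynomial $\Delta$ has bounded directional derivatives. On the sphere $b_u=b_{\tilde u}=3/4$, so $\Delta\ge\frac3{32}\|u-\tilde u\|^2$.

Let $E_x$ be the set of unit $u$ at which some $j$-th Euclidean derivative of $F^\rho$ in a unit direction exceeds $x$ in absolute value. Suppose $\mu(E_x)>0$. Choose such a direction $a(u)$ and the sign of the derivative measurably. Average the signed derivatives $\pm\partial_{a(u)}^jk_u$ over $\mu(\cdot\mid E_x)$, pair with $f_1$, and apply Cauchy–Schwarz. With $p=m+4j$, this gives
$$x^2\le C\,\mathbb E\big[\|u-\tilde u\|^{-p}\mid u,\tilde u\in E_x\big]\le C\mu(E_x)^{-p/(d-1)}.$$
The last step uses that a ball of radius $r$ has $\mu$-measure at most $r^{d-1}$. Thus $\mu(E_x)\le(C/x)^{2(d-1)/p}$, and the $L^q$ norm of the largest $j$-th directional derivative is at most $C$ for $q\le(d-1)/p$.

Finally, by the chain rule and polarization, $|\mathsf D^jF^\rho|$ is at most a constant times the sum of these largest derivatives of orders $1,\dots,j$. ∎

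### B.3 Increments Along a Random Direction

Let $G_1,G_2$ be independent $N(0,I_d)$ vectors. Let $u$ and $u'$ be the normalizations of $G_1$ and $(1-\tau^2)G_1+2\tau G_2$. We call $(u,u')$ a *nearby pair*. It is exchangeable, with uniform marginals. Define the increasing function
$$\Phi(q)=\max_{1\le r\le l\le4J}\xi_l^2\Big(\frac qd\Big)^{l-r}\min\Big\{n,\frac{n^2\epsilon^2}{d^r}\Big\}+\frac{n^2\epsilon^2}d\Big(\frac qd\Big)^J.\tag{7}$$

**Lemma B.2.** Suppose that, for some $B\ge1$,
$$\|F_l\|_\infty\le B\xi_l\sqrt{d/(n\epsilon^2)}\qquad(1\le l\le4J).\tag{8}$$
Let $K\le q\le cd$. Give $u$ any sub-probability density at most $e^{q-K}$ relative to $\mu$, and draw $u'$ from its conditional law in a nearby pair. Outside an event of mass $4e^{-K}$,
$$|F(u)-F(u')|\le\frac{CB\tau}{n\epsilon}\sqrt{K\Phi(q)}.\tag{9}$$

*Proof.* For $\rho$ close to one, $F^\rho$ satisfies (8) with $2B$. Both $u$ and $u'$ have bounded densities, so the increments of $F^\rho$ converge in measure to those of $F$. We may thus replace $F$ by $F^\rho$.

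The log-Sobolev inequality on the sphere implies
$$\|\psi\|_q\le\|\psi\|_2+C\sqrt{q/d}\,\big\||\mathsf D\psi|\big\|_q$$
for Lipschitz $\psi$ and $q\ge2$ (Aida and Stroock, 1994). Apply this $J$ times and use Lemma B.1:
$$\big\||\mathsf DF|\big\|_q\le C\sum_{j=1}^J(q/d)^{(j-1)/2}\big\||\mathsf D^jF|\big\|_2+C(q/d)^{J/2}.$$
By (5) and (6), harmonics of degree above $4J$ contribute at most $Cd^{-J/2}$. For $j\le l\le4J$, put $r=l-j+1$. Then (5), (6) and (8) give
$$\big\||\mathsf D^jF_l|\big\|_2^2\le CB^2\xi_l^2\,d\,\min\{d^{-r},(n\epsilon^2)^{-1}\}.$$
For $j>l$, the same bound holds with $r=1$, because $\|F_l\|_\infty^2\le\dim\mathcal H_l\,\|F_l\|_2^2\le C\xi_l^2$. Summing, we obtain
$$\big\||\mathsf DF|\big\|_q\le CB\Lambda,\qquad \Lambda=\frac{\sqrt{d\,\Phi(q)}}{n\epsilon}\ge d^{-J/2}.$$

Write $u_x=u\cos x+v\sin x$ and $u'=u_\Theta$. Here $v$ is a uniform unit tangent vector at $u$, and $\Theta$ is independent of $(u,v)$. Except with probability $e^{-cd}\le e^{-K}$, we have $\Theta\le10\tau$. In that case
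$$|F(u')-F(u)|\le10\tau|\langle\nabla F(u),v\rangle|+10\tau\int_0^{10\tau}|\mathsf D^2F|(u_x)\,dx.$$
When $u\sim\mu$, the last term has $L^q$ norm at most $C\tau^2$ by Lemma B.1.

A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. So under the given density, outside mass $2e^{-K}$, the last term is at most $C\tau^2$ and $|\mathsf DF|(u)\le CB\Lambda$. Outside further mass $e^{-K}$, we have $|\langle\nabla F(u),v\rangle|\le C\sqrt{K/d}\,|\mathsf DF|(u)$. Since $\tau\le\Lambda/\sqrt d$, this proves (9). ∎

## Appendix C: Proof of the Lower Bound

In every case of Theorem 2, $n\le2d^{s+1}$. We may also assume that $n$ exceeds a large constant. Otherwise the data depend on $u$ only through its projection onto a bounded number of feature vectors, and the conclusion holds even without privacy.

### C.1 From Stability to a Spread-Out Posterior

**Lemma C.1.** Let $(u,u')$ be a nearby pair. Generate $V$ from $u$ and $V'$ from $u'$ through the same channel, and let $p_V$ be the posterior density of $u$ given $V$. Suppose $(u,u',V)\approx_{\eta,\beta}(u,u',V')$ and $x_0:=1+24\eta^2/\tau^2\le\tau^{-2}$. Then
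$$\Pr\big(p_V(u)>e^{x_0+2K}\big)\le e^{-K}+24\beta/\tau^2.$$

*Proof.* Let $\pi(x)=\Pr(p_V(u)>e^x)$. Fix $x\ge x_0$ and a posterior $p$, and put $\phi=(\sqrt p-e^{x/2})_+$. The support of $\phi$ has measure at most $e^{-x}$.

The Gaussian vectors defining a nearby pair have correlation $(1-\tau^2)/(1+\tau^2)$. Hypercontractivity and Hölder's inequality give
$$\mathbb E\,\phi(u)\phi(u')\le\|\phi\|_{2/(1+\tau^2)}^2\le e^{-x\tau^2}\|\phi\|_2^2.$$
By exchangeability, it follows that $x_0\tau^2\|\phi\|_2^2\le2\,\mathbb E(\phi(u)-\phi(u'))_+^2$. Pointwise,
$$(\phi(u)-\phi(u'))_+^2\le\eta^2p(u)\mathbf 1\{p(u)>e^x\}+2\big(p(u)-e^\eta p(u')\big)_+.$$
This follows by writing $\sqrt a-\sqrt b=(1-e^{-\eta/2})\sqrt a+e^{-\eta/2}(\sqrt a-\sqrt{e^\eta b})$.

Now average over the marginal law of $V$. Relative to the product of that law and the law of the pair, the two triples have densities $p_V(u)$ and $p_V(u')$. So the last positive part has mean at most $\beta$. Also $\phi^2\ge p/4$ wherever $p>e^{x+2}$. Therefore
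$$\tfrac14x_0\tau^2\pi(x+2)\le2\eta^2\pi(x)+4\beta.$$
This gives $\pi(x+2)\le\pi(x)/3+16\beta/\tau^2$. Iterate $K$ times. ∎

### C.2 Hiding One Client

Fix a round $t$ and a set $H$ of $h$ clients, and let $O$ be all other parties. Let $\omega$ consist of:

* the set $H$ and the public seed;
* the partial sums $\sum_{a\in O}M_{a\to b}$ for $b\in H$, in rounds $1,\dots,t-1$;
* the partial sums $\sum_{a\in H}M_{a\to b}$ for $b\in O$, in rounds $1,\dots,t$.

Each side can subtract its own messages from the sums it receives. Hence $\omega$ is a function of the view of $O$ after round $t$. It is also a function of the view of $H$ after round $t-1$.

Fix the data of $O$. Let $Q$ be the law of $O$'s view after round $t$ when the members of $H$ have independent $P_0$ data. Let $Q_z$ be its law when a uniformly random member of $H$ has the dataset $z$ instead.

**Lemma C.2.** There are functions $f_\omega$ with $|f_\omega|\le1$ and $1+2\epsilon f_\omega\in[e^{-\epsilon},e^\epsilon]$, depending only on $\omega$ and the protocol, such that for all data of $O$:

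* (i) $\|Q_z-(1+2\epsilon f_\omega(z))Q\|_1\le2\delta$ for every $z$;
* (ii) with $Q$-probability at least $1-4ne^{-K}$, the function $F_\omega(u)=\mathbb E_{P_u}f_\omega$ satisfies (8) with $B=K^C$.

*Proof.* Let $w(\omega\mid z_H)$ be the probability, over its private tapes, that $H$ with data $z_H$ emits the outgoing sums in $\omega$ when given the seed and the incoming sums.

Given the seed and the tapes and data of $O$, the rest of $O$'s view is in bijection with the outgoing sums of $H$. These also determine the incoming sums. So the likelihood of $O$'s view is $w(\omega\mid z_H)$ times a factor that does not depend on $z_H$.

Let $w(\omega)$ and $w_z(\omega)$ be the averages of $w(\omega\mid z_H)$ corresponding to $Q$ and $Q_z$. Put $R_\omega(z)=w_z(\omega)/w(\omega)$, with value one if $w(\omega)=0$. Let $\tilde R_\omega$ be its truncation to $[e^{-\epsilon},e^\epsilon]$, and set $f_\omega=(\tilde R_\omega-1)/(2\epsilon)$.

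(i) The laws $Q_z$ and $Q$ are mixtures over coupled neighboring inputs, so $Q_z\approx_{\epsilon,\delta}Q$. Each side of the truncation therefore changes mass at most $\delta$.

(ii) Under $Q$, the posterior density of $z_H$ given $O$'s view is $w(\omega\mid z_H)/w(\omega)$. Thus $R_\omega$ is the average of its one-client marginals. For every bounded $\psi$,
$$\mathbb E_{P_0}[R_\omega\psi]=\mathbb E\Big[\frac1h\sum_{i\in H}\psi(Z_i)\ \Big|\ \text{view of }O\Big].\tag{10}$$

We next choose test functions. For $1\le l\le4J$ and a unit vector $v$, let $Y_{l,v}\in\mathcal H_l$ represent evaluation at $v$. It has $\|Y_{l,v}\|_2^2=\dim\mathcal H_l\le Cd^l$. Put $\psi_{l,v}=\sum_{j\le M}\psi_{j,Y_{l,v}}$ for a large constant $M$. By (3) and (4),
$$\big|(F_\omega)_l(v)-\mathbb E_{P_0}[f_\omega\psi_{l,v}]\big|\le Cd^{l/2-M/4}\le\xi_l/n.$$
Each nonzero summand of $\psi_{l,v}$ is $c_\alpha(y)$ times an independent Gaussian polynomial of degree at most $M$ and $L^2$ norm at most $C\xi_l$. Hypercontractivity and Jensen's inequality give $\|\psi_{l,v}\|_{L^K(P_0)}\le CK^M\xi_l$. Truncate $\psi_{l,v}$ at $\pm B_0\xi_l$, where $B_0=eCK^M$, and call the result $\bar\psi_{l,v}$. The $L^1$ error of this truncation is at most $B_0\xi_le^{-K}$.

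Take a net of the sphere of geodesic mesh $1/(8J)$ and size $e^{Cd}$. Hoeffding's inequality shows that, outside an event $\mathcal B$ of probability $e^{-d}$,
$$\Big|\frac1h\sum_{i\in H}\bar\psi_{l,v}(Z_i)-\mathbb E_{P_0}\bar\psi_{l,v}\Big|\le CB_0\xi_l\sqrt{d/n}$$
for all $l\le4J$ and all net points $v$. By (10),
$$2\epsilon\,\big|\mathbb E_{P_0}[f_\omega\bar\psi_{l,v}]\big|\le B_0\xi_l\big(C\sqrt{d/n}+W\big),$$
where $W=2\Pr(\mathcal B\mid\text{view of }O)+\mathbb E_{P_0}|R_\omega-\tilde R_\omega|$.

By (i), $\mathbb E_QW\le2e^{-d}+2\delta\le4e^{-K}$. So $W\le1/n$ except with probability $4ne^{-K}$. On that event, the bound in (8) holds at every net point. By (6), the supremum of $|(F_\omega)_l|$ is at most twice its maximum on the net. ∎

### C.3 The Recursion over Rounds

**Lemma C.3.** There are constants $c_3,C_3$ with the following property. Define
$$q_0=4K,\qquad q_t=4K+K^{C_3}\Phi(q_{t-1}).$$
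If $q_t\le c_3d$ for all $t\le T$, then the conclusion of Theorem 2 holds.

*Proof.* Draw a nearby pair $(u,u')$. For $a+b\le n-2h$, choose uniformly random disjoint sets of $a$, $b$ and $h$ clients, and call the third set $S$. The first set receives $P_u$ data and the second receives $P_{u'}$ data. All other clients, including $S$, receive $P_0$ data. Let $V_t^{a,b}$ consist of $S$ and the views of $S$ and the server after round $t$.

The seed, tapes and data in $V_t^{a,0}$ have a law independent of $u$. Its messages are countable or have Lebesgue densities. So the posterior density of $u$ exists.

We show by induction that, for all $a,b$,
$$(u,u',V_t^{a,b})\approx_{\eta_t,\beta_t}(u,u',V_t^{a+b,0}),\qquad \frac{24\eta_t^2}{\tau^2}\le q_t-4K,\qquad \beta_t\le d^{Ct}e^{-K}.\tag{11}$$
The constant in the last bound does not depend on $C_1$. Note that (11) implies $\eta_t\le1$. Its case $a=0$, together with Lemma C.1, also implies that for every $a$,
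$$\Pr\big(p_{V_t^{a,0}}(u)>e^{q_t-K}\big)\le e^{-K}+24\beta_t/\tau^2.\tag{12}$$

At $t=0$, (11) holds with $\eta_0=\beta_0=0$. Assume it at $t-1$. We compare $V_t^{a+1,b}$ with $V_t^{a,b+1}$.

*The reference experiment.* Choose uniformly random disjoint sets of sizes $a,b,h,h$, and call the last two $S$ and $H$. Give the first two sets $P_u$ and $P_{u'}$ data, and everyone else $P_0$ data. Replacing the data of a random member of $H$ by a sample from $P_u$ produces the experiment $(a+1,b)$. Using $P_{u'}$ instead produces $(a,b+1)$.

The server and $S$ lie in $O$, the complement of $H$. Consider the joint law of $u$, $u'$, the four sets and $O$'s view. By Lemma C.2(i), the two replacements multiply this law by
$$1+2\epsilon F_\omega(u)\qquad\text{and}\qquad1+2\epsilon F_\omega(u'),$$
each up to an error of mass $2\delta$.

*The two factors are close.* Let $\mathcal E$ be the event that (9) fails for $F_\omega$, with $q=q_{t-1}$ and $B$ as in Lemma C.2. It is determined by $u$, $u'$, $H$ and the view of $H$ after round $t-1$. Once we average over $S$, the reference experiment is the experiment $(a,b)$ with $H$ in the role of $S$. The induction hypothesis gives
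$$\Pr_{a,b}(\mathcal E)\le e\Pr_{a+b,0}(\mathcal E)+\beta_{t-1}.$$

In the experiment $(a+b,0)$, condition on $V_{t-1}$, again with $H$ as the observing set. Then $f_\omega$ is fixed, $u$ follows its posterior, and $u'$ given $u$ has its original law. Discard the event in (12) and the failure event in Lemma C.2(ii), and apply Lemma B.2. This yields
$$\Pr_{a+b,0}(\mathcal E)\le(4n+5)e^{-K}+24\beta_{t-1}/\tau^2.$$

*Chaining.* Both factors lie in $[e^{-1},e]$. Outside $\mathcal E$, the absolute value of the logarithm of their ratio is at most $CB\tau\sqrt{K\Phi(q_{t-1})}/n$. Chaining at most $n$ comparisons gives
$$\eta_t=CB\tau\sqrt{K\Phi(q_{t-1})},\qquad \beta_t\le Cne^{\eta_t}\big(ne^{-K}+\beta_{t-1}/\tau^2\big).$$
For large enough $C_3$, the bound on $\eta_t$ in (11) holds, so $\eta_t\le1$. Since $n$ and $1/\tau$ are polynomial in $d$, the bound on $\beta_t$ holds too.

*The final estimate.* Choose $C_1$ so that (12) at $t=T$ is at most $1/d$. In the actual problem, the number $a$ of informative clients is binomial and independent of $u$, and their positions are uniform. Since $\nu+2\gamma<1$, we have $a\le n-2h$ with probability at least $0.95$. For each such $a$, the output is a function of $V_T^{a,0}$. Hence
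$$\Pr\big(|\langle\hat u,u\rangle|\ge1/2\mid a\big)\le1/d+e^{q_T}\cdot2e^{-d/8}\le0.05,$$
provided $c_3\le1/16$. ∎

### C.4 Proof of Theorem 2

Put $\kappa=K^{-C_2}$ and $c_4=c_3/2$. Taking $C_2$ large makes $\kappa K^C$ as small as needed for any fixed $C$. We verify the hypothesis of Lemma C.3.

In all cases $n\epsilon\le2\kappa d^{(s+1)/2}$. Since $J=5s$, the last term of (7) is at most $4\kappa$ whenever $q\le d^{4/5}$.

We also have $n_1\le d/\xi_l^2+d^{(l+1)/2}/(\epsilon\xi_l)$ for every $l\ge1$. To see this, take $i=(j_l-l)/2$ in the definition of $n_1$, or one less if $l=1$ and $s$ is even. Consequently, for each $l$,
$$\xi_l^2n_1\le2d\qquad\text{or}\qquad\xi_l^2n_1^2\epsilon^2\le4d^{l+1}.\tag{13}$$
Write $w_r=\min\{n,n^2\epsilon^2/d^r\}$.

**(a)** By (13), $\xi_l^2w_l\le4\kappa d$. Also $(q/d)^{l-r}w_r\le q^lw_l$ for $q\ge1$. So $\Phi(4K)\le\kappa K^Cd$, and $q_1\le c_3d$.

**(b)** At $q=\sqrt d$, the coefficient of $w_r$ in (7) is $d^{-(j_l-r)/2}$. It is at most $\xi_r^2$ if $l-r$ is even, and at most $\xi_{r+1}^2/\sqrt d$ if $l-r$ is odd. By (13) and $n\le\kappa n_1/\sqrt d$,
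$$\xi_r^2w_r\le4\kappa\sqrt d,\qquad \xi_{r+1}^2w_r\le4\kappa d.$$
Thus $\Phi(\sqrt d)\le8\kappa\sqrt d$. By induction, $q_t\le\sqrt d$ for all $t$.

**(c), $s=2$.** Put $g=d^{1/(T+1)}\le\sqrt d$, so that $n\le\kappa gd$. Here $\xi_1^2=1/d$. For $q\le d/g$, the terms of (7) are bounded as follows:

* the term $l=1$ is at most $\kappa g$;
* terms with $r=1<l$ are at most $\kappa gq$;
* terms with $r\ge2$ are at most $\kappa g^2$;
* the last term is at most $\kappa g^2q^2/d\le\kappa gq$.

So $\Phi(q)\le2\kappa(g^2+gq)$ in this range. Induction gives $q_t\le4K+c_4g^{t+1}$. This is at most $d/g$ for $t<T$, so the induction stays in range. It is at most $c_3d$ for $t\le T$.

**(c), $s=3$.** Put $g=d^{1/(2^{T+1}-2)}\le\sqrt d$, so that $n\le\kappa gd^{3/2}$. Here $\xi_1^2=\xi_2^2=1/d$. Write $q=x\sqrt d$ and suppose $q\le d^{4/5}$. Then:

* terms with $l\le2$ or $r\ge3$ are at most $\kappa g\sqrt d$;
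* terms with $l\ge3$ and $r=1$ are at most $\kappa gx^2\sqrt d$;
* terms with $l\ge3$ and $r=2$ are at most $\kappa g^2x\sqrt d$.

So $\Phi(q)\le C\kappa\sqrt d\,(g+gx^2+g^2x)$. We claim that
$$q_t\le4K+c_4\sqrt d\,g^{2^t-1}.$$
For $t=1$, use $x=4K/\sqrt d$, for which $g^2x\le4Kg$. For $t\ge2$, the induction hypothesis gives $x\le g^{2^{t-1}-1}$. Then $q_{t-1}\le d^{3/4}$, and each of $g$, $gx^2$ and $g^2x$ is at most $g^{2^t-1}$. This proves the claim. Since $g^{2^T-1}=\sqrt d$, we have $q_t\le c_3d$ for all $t\le T$. ∎

## Appendix D: Proof of Proposition 3

Take a $c$-net of the sphere of size $e^{Cd}$. For each net point $v$, client $i$ computes $\varphi(y_i)\mathrm{He}_\alpha(X_iv)$. By (1), this has mean $\lambda\langle u,v\rangle^s$, and its second moment is at most one. Truncate it at a large constant and round it to a fine constant grid, changing its mean by at most $\lambda/1000$.

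For $n\ge Cd$, Hoeffding's inequality shows that, with probability $0.99$, every average score is within $\lambda/500$ of $\lambda\langle u,v\rangle^s$. These averages have sensitivity $C/n$. With probability $0.99$, the $\epsilon$-DP exponential mechanism selects a point whose score is within $Cd/(n\epsilon)$ of the maximum. For $n\ge C'd/\epsilon$, the selected point has $\langle u,\hat u\rangle^s\ge0.99$. This proves the first statement.

The mechanism has finite input and output sets. Beimel et al. (2020, Section 3) show that, with an honest majority, every such randomized functionality has a two-round shuffle protocol with arbitrarily small statistical security error. Choose this error, and the error from rounding the sampling probabilities, to be at most $\delta/100$ each. The resulting protocol is $(\epsilon,\delta,\gamma)$-private and learns the representation. ∎
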